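# The Price of Feasibility in Quantum Simulation Optimization: High-Accuracy Query Bounds for Every Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex simulation optimization with Lipschitz gradient and Hessian when the simulator runs only inside a polytope $\mathcal X$. Paired outputs have coupling order $\kappa\in[0,1]$, and quantum algorithms may query feasible pairs in superposition. For every polytope and every sufficiently small target gap $\varepsilon$, we show that the quantum query complexity is $\Gamma_\kappa(\mathcal X)\varepsilon^{-(3-\kappa)/4}$, up to factors polylogarithmic in the number of facets. The coefficient $\Gamma_\kappa(\mathcal X)$ comes from an optimal design problem for ellipsoids inscribed in the vertex cones. On the probability simplex with $d$ components, the complexity is $\Theta(d^{(3-\kappa)/2}\varepsilon^{-(3-\kappa)/4})$ for $\varepsilon$ below a constant multiple of $d^{-2}$. In this range, the simplex bound of Cao, Hu, Hu, and Wang can be lowered by a factor of order $d^{(1+\kappa)/4}$ and no further. At high accuracy, the quantum speedup is at most quadratic on every polytope, up to polylogarithmic factors in the number of facets. On the simplex it falls short of quadratic by a power of $d$ whenever $\kappa<1$.

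**Key words:** simulation optimization; feasible queries; quantum query complexity; common random numbers; optimal design

## 1. Introduction

Many simulation models make sense only at feasible decisions. Routing probabilities must be nonnegative, and appointment times must be ordered. A finite difference taken near the boundary then has little room to move, and a narrow corner of the feasible set can hide much of the gradient behind the simulation noise.

Cao et al. (2026) determine how quantum sampling changes the dependence of this cost on accuracy. Suppose that the difference of two outputs at distance $r$ has standard deviation of order $r^\kappa$. In fixed dimension, they show that an expected objective gap $\varepsilon$ costs order $\varepsilon^{-(3-\kappa)/2}$ classical queries and order $\varepsilon^{-(3-\kappa)/4}$ quantum queries. Their feasible reconstruction attains both exponents without leaving the feasible set. On the probability simplex $\mathcal S_d$, it uses

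$$
\mathcal O(d^{(5-\kappa)/2}\varepsilon^{-(3-\kappa)/2})\ \text{classical}\quad\text{or}\quad \mathcal O(d^{(7-\kappa)/4}\varepsilon^{-(3-\kappa)/4})\ \text{quantum queries.}\tag{1}
$$

However, the exponents do not say what feasibility costs. The general upper bound of Cao et al. depends on a choice of anchor points, and their lower bound for feasible queries concerns the triangle $\mathcal S_3$. Three questions remain: which feature of the feasible set matters, how it interacts with coupling, and whether the speedup stays quadratic once the dimension is counted.

We answer these questions for polytopes at high accuracy. An ellipsoid inscribed in a vertex cone supplies feasible perturbations, and so gives an algorithm. If the ellipsoid is optimal for a criterion selected by $\kappa$, its contact points show that some projection of the corner is small. An uncertainty principle then turns that projection into a lower bound for all quantum algorithms.

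### 1.1. Related Work

With unrestricted queries and independent noise, the classical complexity is $\Theta(d^2\varepsilon^{-3/2})$ by Akhavan et al. (2024) and Zhang et al. (2026). We borrow the radial cutoff of the latter paper for our hard objectives. Its lower bound does not address feasibility, coupling, or quantum access.

Lam and Zhang (2021) estimate gradients on the simplex with Dirichlet perturbations. Sampling from inscribed ellipsoids is familiar in bandit optimization (Abernethy et al. 2008). We choose the ellipsoid from the family of design criteria of Kiefer (1974). We prove that the choice is nearly optimal by adapting the contact argument of John (1948) and applying Maurey's empirical method (Pisier 1981).

Our quantum gradient estimator is built from known ideas. These are Fourier estimation of gradients (Jordan 2005, Gilyén et al. 2019), sine-shaped probe states (Bužek et al. 1999), and the conversion of means into phases (Cornelissen et al. 2022, Ozgul et al. 2025). We need a Euclidean error bound under a Lipschitz Hessian and a variance condition alone, and we prove one below.

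The closest precedent for our lower bound is in quantum metrology. Górecki and Demkowicz-Dobrzański (2022) show that estimating $d$ phases with $N$ photons has total squared error of order $d^3/N^2$, because the available frequencies lie in a simplex. This is the counterpart of our simplex exponent at $\kappa=0$. Górecki et al. (2020) use band-limited priors, and the concentration inequality we apply is that of Donoho and Stark (1989). Augustino et al. (2026) and Childs (2026) use restrictions on Fourier support to bound noiseless convex optimization. Our setting also requires a band-limited description of a noisy coupled simulator, and an analysis of its frequencies for an arbitrary polytope.

### 1.2. Main Contributions

Our first contribution is a quantum lower bound for every polytope, together with an algorithm that attains it up to polylogarithmic factors in the number $m$ of facets (Theorems 1 and 2). Both hold for $\varepsilon$ below a threshold that depends on the polytope and on $\kappa$. The algorithm places decisions in superposition, which that of Cao et al. does not need. The lower bound holds with or without this ability.

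Our second contribution is the exact order on the simplex for $\varepsilon$ below a constant multiple of $d^{-2}$. Table 1 lists it with other examples.

Our third contribution concerns the size of the speedup (Corollary 1). At high accuracy, the classical complexity on any polytope is at most the squared quantum complexity times a polylogarithm of $m$. On the simplex it is smaller than that square by a factor $\Omega(d^{(1-\kappa)/2})$.

**Table 1.** Coefficient of $\varepsilon^{-(3-\kappa)/4}$ in the quantum complexity with feasible queries, for sufficiently small $\varepsilon$. A tilde hides powers of $\log(2m)$.

| Feasible set | Coefficient |
|---|---|
| Any polytope $\mathcal X$ | $\widetilde\Theta(\Gamma_\kappa(\mathcal X))$, defined in (3) |
| Box $[0,1]^d$ | $\widetilde\Theta(d)$ |
| Doubly stochastic matrices with $d$ entries | $\widetilde\Theta(d^{(5-\kappa)/4})$ |
| Probability simplex $\mathcal S_d$ | $\Theta(d^{(3-\kappa)/2})$ |
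| Schedules $0\le x_1\le\dots\le x_d\le1$ | $\widetilde\Theta(d^{2-\kappa})$ |

Section 2 describes the model and the algorithm. Sections 3 and 4 prove the upper and lower bounds, Section 5 works out the examples, and Section 6 concludes. Appendix A proves two lemmas.

## 2. Feasible Queries and Ellipsoidal Perturbations

We minimize $f(x):=\mathbb E[Y(x,\xi)]$ over a polytope $\mathcal X$ of dimension $n\ge1$ with $m$ facets, so $m>n$. The minimizer is $x_*$, and $f_*:=f(x_*)$. We identify the affine hull of $\mathcal X$ with $\mathbb R^n$ and write $B$ for its unit ball. Thus $\mathcal S_d:=\{x\in\mathbb R^d:x\ge0,\ \mathbf 1^\top x=1\}$ has $n=d-1$, where $d\ge2$.

### 2.1. Quantum Sampling

A classical query at distinct points $x,x'\in\mathcal X$ returns a fresh pair $(Y(x,\xi),Y(x',\xi'))$. A *reversible sampler* assigns to each such pair of points a unitary that prepares the law of these outputs, possibly with auxiliary registers. A quantum query applies this unitary, its inverse, or the identity, controlled by registers that hold $(x,x')$ and the choice of operation.

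Operations independent of the instance are free, and an algorithm must work for every reversible sampler. Like Cao et al., we use ideal real arithmetic, and we allow real-valued registers.

We use Theorem 1.1 of Kothari and O'Donnell (2023): if a sampled scalar has standard deviation at most $s$, then $\mathcal O(1+s/\tau)$ queries estimate its mean within $\tau$ with probability at least $2/3$. Their theorem concerns finitely encoded outputs. As in Cao et al., the ideal model extends this guarantee to continuous laws.

Given $y\in\mathcal X$, a linear map $V:\mathbb R^k\to\mathbb R^n$ with $\|V\|\le1$, and a perturbation size $h>0$, let

$$
U:=\{u\in\mathbb R^k:\|u\|\le\sqrt k,\ y\pm hVu\in\mathcal X\},\qquad
\mu(u):=\frac{f(y+hVu)-f(y-hVu)}{2h}\quad(u\in U).\tag{2}
$$

To estimate $V^\top\nabla f(y)$, we prepare the unit vector $\psi(u):=\prod_{j=1}^k\cos(\pi u_j/2)$ supported on $[-1,1]^k$. We then write $\mu(u)$ into its phase and measure in the Fourier basis. We denote the resulting estimate at tolerance $\tau$, or its classical counterpart, by $\operatorname{Grad}[y,V,h,\tau]$. Both are specified in the proof of Lemma 1.

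### 2.2. Ellipsoidal Perturbations

Let $a_1,\dots,a_m$ be the inward unit normals of the facets. For a vertex $v$, define the truncated cone

$$
K_v:=\{y\in B:\langle a_i,y\rangle\ge0\text{ for every facet }i\text{ containing }v\}.
$$

There is $c_{\mathcal X}\in(0,1]$ such that every $x\in\mathcal X$ has a vertex $v$ with $x+c_{\mathcal X}K_v\subseteq\mathcal X$. Indeed, by compactness we can choose $c_{\mathcal X}$ so small that, at every $x$, the facets with slack at most $c_{\mathcal X}$ share a point, and hence a vertex $v$. A move in $c_{\mathcal X}K_v$ does not decrease their slacks and cannot exhaust the others.

For a convex body $K\subset\mathbb R^n$, set

$$
p:=\frac{2(1-\kappa)}{1+\kappa},\qquad
\Phi(K):=\min_{A\succ0,\ z+AB\subseteq K}\operatorname{tr}A^{-p},\qquad
\Gamma_\kappa(\mathcal X):=n+\max_v\Phi(K_v)^{(1+\kappa)/2}.\tag{3}
$$

The minimization over $(z,A)$ is a convex program. At $\kappa=0$ it is A-optimal design for the matrix $A^2$. As $\kappa\to1$, the normalized criterion tends to D-optimality, that is, to maximal volume.

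Let $r_1\le\dots\le r_n$ be the eigenvalues of an optimal $A$ for $K_v$, and let $\bar r_j:=\min\{r_j,n^{-1/2}\}$. We split the indices into $L:=1+\lfloor\log_2n\rfloor$ blocks $\{j\le n:2^\ell\le j<2^{\ell+1}\}$, where $0\le\ell<L$. Block $\ell$ has size $k_\ell$, and its orthonormal eigenvectors form the columns of $V_\ell$. Finally, put $\lambda:=\sqrt{2\log(2\cdot10^4mn)}$.

**Algorithm 1.** Projected search with ellipsoidal perturbations.

*Input:* $x_0\in\mathcal X$, a target $\varepsilon\in(0,1)$, and a large absolute constant $\mathcal C_1$.

*Iterate* for $t=0,1,\dots$ while $(5/6)^t>\varepsilon$:

1. **Design.** Set $\tau:=(5/6)^{t/2}/\mathcal C_1$ and $c:=\min\{c_{\mathcal X},\sqrt\tau\}$. Choose $v$ with $x_t+cK_v\subseteq\mathcal X$, take an optimal ellipsoid $z+AB$ for $K_v$, and set $h_\ell:=c\,\bar r_{2^\ell}/(2\lambda)$.
2. **Gradient estimation.** For $\gamma\in\{1/2,1\}$, compute $G_\gamma:=\sum_\ell V_\ell\operatorname{Grad}[x_t+\gamma cz,V_\ell,h_\ell,\tau/\sqrt L]$.
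3. **Update.** Set $g_t:=2G_{1/2}-G_1$ and $x_{t+1}:=\Pi_{\mathcal X}(x_t-g_t/3)$, where $\Pi_{\mathcal X}$ is Euclidean projection.

*Return* the last iterate.

The geometric schedule and the use of Richardson extrapolation follow Cao et al. Blocks are treated separately because a long move along one axis would weaken the coupling needed to resolve a short axis.

## 3. Convergence Rate Analysis

We adopt the conditions of Cao et al., with the numerical constants of their lower bound. All constants in $\mathcal O$, $\Omega$, and $\Theta$ are absolute.

**Assumption 1.** On an open convex neighborhood of $\mathcal X$ in $\mathbb R^n$, the objective is $C^2$ with $I\preceq\nabla^2f\preceq3I$ and $\|\nabla^2f(x)-\nabla^2f(x')\|\le\|x-x'\|$. The algorithm is given $x_0\in\mathcal X$ with $f(x_0)-f_*\le1$.

**Assumption 2.** For distinct $x,x'\in\mathcal X$, we have $\operatorname{Var}[Y(x,\xi)-Y(x',\xi')]\le4\|x-x'\|^{2\kappa}$.

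Consider algorithms that return $\widehat x\in\mathcal X$ with $\mathbb E[f(\widehat x)-f_*]\le\varepsilon$ on every such instance. Let $N^Q(\mathcal X,\varepsilon)$ and $N^C(\mathcal X,\varepsilon)$ be the infima of their worst-case expected numbers of quantum and classical queries.

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold and that the set $U$ in (2) contains the coordinate unit vectors. Let $\Lambda:=k^{(1+\kappa)/2}h^{\kappa-1}$ and $\tau>0$. In each case below, there is an estimate that uses only feasible queries and satisfies*

$$
\mathbb E\|\operatorname{Grad}[y,V,h,\tau]-V^\top\nabla f(y)\|^2=\mathcal O(\tau^2+k^2h^4).
$$

*(a) If $\int_U\psi^2\ge1-10^{-4}$, then $\mathcal O(k+\Lambda/\tau)$ quantum queries suffice.*

*(b) If a uniform point on the sphere of radius $\sqrt k$ lies in $U$ with probability at least $1-10^{-4}/k$, then $\mathcal O(k\log^2(2+\Lambda/\tau)+\Lambda^2/\tau^2)$ classical queries suffice.*

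**Theorem 1.** *Fix a polytope $\mathcal X$ and $\kappa\in[0,1]$. For all sufficiently small $\varepsilon$,*

$$
\begin{aligned}
N^Q(\mathcal X,\varepsilon)&=\mathcal O\big(\Gamma_\kappa(\mathcal X)\,\log(2n)\log^{(1-\kappa)/2}(2m)\,\varepsilon^{-(3-\kappa)/4}\big),\\
N^C(\mathcal X,\varepsilon)&=\mathcal O\big(\Gamma_\kappa(\mathcal X)^2\log(2n)\log^{1-\kappa}(2m)\,\varepsilon^{-(3-\kappa)/2}\big).
\end{aligned}
$$

*Moreover, $N^Q(\mathcal S_d,\varepsilon)=\mathcal O(d^{(3-\kappa)/2}\varepsilon^{-(3-\kappa)/4})$ for all $d\ge2$ and $\varepsilon\in(0,1)$.*

*Proof of Theorem 1.* *Feasibility.* Fix an iteration, a center $y=x_t+\gamma cz$, and a block $\ell$. Since $y+\gamma cAB\subseteq\mathcal X$, the ball of radius $\lambda h_\ell$ about $y$ in the range of $V_\ell$ is feasible. Hence $U$ contains the coordinate unit vectors, and facet $i$ has slack at least $\lambda h_\ell\|V_\ell^\top a_i\|$ at $y$.

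Both laws of $u$ in Lemma 1 satisfy $\mathbb E e^{\langle w,u\rangle}\le e^{\|w\|^2/2}$ for all $w$. A union bound over the facets gives $\mathbb P(u\notin U)\le2me^{-\lambda^2/2}=10^{-4}/n$. Both parts of the lemma therefore apply.

*Convergence.* We have $\sum_\ell k_\ell^2h_\ell^4\le c^4\le\tau^2$. The Lipschitz Hessian and $\|z\|\le1$ give

$$
\|2\nabla f(x_t+cz/2)-\nabla f(x_t+cz)-\nabla f(x_t)\|\le c^2\le\tau .
$$

Thus $e_t:=g_t-\nabla f(x_t)$ has $\mathbb E\|e_t\|^2=\mathcal O(\tau^2)$, which is at most $(5/6)^t$ for large $\mathcal C_1$.

We now use the descent argument of Cao et al. For $x'\in\mathcal X$, smoothness and the projection inequality give

$$
f(x_{t+1})\le f(x_t)+\langle\nabla f(x_t),x'-x_t\rangle+\tfrac32\|x'-x_t\|^2+\langle e_t,x'-x_{t+1}\rangle-\tfrac32\|x'-x_{t+1}\|^2.
$$

The last two terms sum to at most $\|e_t\|^2/6$. Taking $x'=(2x_t+x_*)/3$ and using strong convexity, we get

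$$
f(x_{t+1})-f_*\le\tfrac23(f(x_t)-f_*)+\tfrac16\|e_t\|^2 .
$$

By induction, $\mathbb E[f(x_t)-f_*]\le(5/6)^t$, so the output meets the target.

*Query count.* Write $\Gamma:=\Gamma_\kappa(\mathcal X)$. Monotonicity of $\bar r_j$ gives

$$
\sum_\ell k_\ell\,\bar r_{2^\ell}^{-p}\le2\sum_j\bar r_j^{-p}\le2\big(\Phi(K_v)+n^{1+p/2}\big)\le4\Gamma^{2/(1+\kappa)}.
$$

For block $\ell$, the parameter in Lemma 1 is $\Lambda_\ell=(2\lambda/c)^{1-\kappa}(k_\ell\bar r_{2^\ell}^{-p})^{(1+\kappa)/2}$. Therefore

$$
\sum_\ell\Lambda_\ell^2=\mathcal O\big((\lambda/c)^{2-2\kappa}\Gamma^2\big),\qquad
\sum_\ell\Lambda_\ell=\mathcal O\big(\sqrt L\,(\lambda/c)^{1-\kappa}\Gamma\big).
$$

When $c=\sqrt\tau$, the leading cost of an iteration is $\mathcal O(L\lambda^{1-\kappa}\Gamma\tau^{-(3-\kappa)/2})$ quantum queries, or $\mathcal O(L\lambda^{2-2\kappa}\Gamma^2\tau^{-(3-\kappa)})$ classical queries. These costs grow geometrically and every iteration has $\tau=\Omega(\sqrt\varepsilon)$, so their sums have the stated orders.

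It remains to count the other terms of Lemma 1 and the finitely many iterations with $c<\sqrt\tau$. For fixed $\mathcal X$, they cost at most a constant multiple of $\log^3(2/\varepsilon)$, which is absorbed for small $\varepsilon$.

*The simplex.* Keep the tolerances and the update, and take $c=\sqrt\tau$ and $z=\mathbf 1/d-x_t$. Use a single block with $k=d$ and $h=c/(4d)$, where $V$ is the orthogonal projection of $\mathbb R^d$ onto $\mathbf 1^\perp$.

Both centers have coordinates at least $c/(2d)$, and $\|Vu\|_\infty\le2$ on $[-1,1]^d$. Hence $U$ contains the whole cube. Since $\|z\|\le1$ and $k^2h^4\le c^4$, the convergence argument is unchanged. An iteration costs $\mathcal O(d+\Lambda/\tau)=\mathcal O((d/\tau)^{(3-\kappa)/2})$, and summation finishes the proof. ∎

## 4. Query Lower Bounds

We first show that any small projection of a corner forces many queries. This step applies to all convex bodies, with $N^Q$ defined as before. For a subspace $E$, let $P_E$ be the orthogonal projection onto $E$, and let $B_E:=B\cap E$.

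**Proposition 1.** *There are absolute constants $\mathcal C_2,\mathcal C_3\ge1$ with the following property. Let $\mathcal X$ be a convex body, $x_0\in\mathcal X$, $E$ a subspace of dimension $k\ge1$, and $s\in(0,1]$. Suppose that $c:=\mathcal C_3\varepsilon^{1/4}\le1$ and that*

*(i) $P_E\big((\mathcal X-x_0)\cap cB\big)$ is covered by $64^k$ balls of radius $s$;*

*(ii) for each $0\le t\le\mathcal C_2\sqrt\varepsilon$, a uniform point $\theta$ on the sphere of radius $t$ in $E$ satisfies $\operatorname{dist}(x_0+\theta,\mathcal X)\le\sqrt\varepsilon$ with probability at least $0.9$.*

*Then $N^Q(\mathcal X,\varepsilon)=\Omega\big(\min\{k\,s^{\kappa-1}\varepsilon^{-1/2},\ \varepsilon^{-2}\}\big)$.*

*Proof of Proposition 1.* *Objectives.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For $\theta\in E$, define

$$
\phi(x):=\chi(\|x-x_0\|^2/c^2)\,P_E(x-x_0),\qquad f_\theta(x):=\|x-x_0\|^2-2\langle\theta,\phi(x)\rangle .
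$$

The derivatives of $\|\cdot\|^2$ have operator norm at most $2$ on the unit ball. The chain rule therefore gives $\|D^j\phi\|\le C_0c^{1-j}$ for $j=1,2,3$, with an absolute constant $C_0\ge1$.

Take $\mathcal C_2:=10^7$ and $\mathcal C_3:=\sqrt{4C_0\mathcal C_2}$. Call $\theta$ *good* if

$$
\|\theta\|\le\mathcal C_2\sqrt\varepsilon=\frac{c^2}{4C_0}\quad\text{and}\quad\operatorname{dist}(x_0+\theta,\mathcal X)\le\sqrt\varepsilon .
$$

For good $\theta$, the second and third derivatives of $2\langle\theta,\phi\rangle$ have norm at most $1/2$ on $\mathbb R^n$. The cutoff equals $1$ near $x_0+\theta$, so this point minimizes $f_\theta$ over $\mathbb R^n$, with value $-\|\theta\|^2\ge-1$. Hence Assumption 1 holds.

The minimum over $\mathcal X$ is at most $-\|\theta\|^2+3\varepsilon/2$. By strong convexity,

$$
f_\theta(\widehat x)-\min_{\mathcal X}f_\theta\le10\varepsilon\quad\Longrightarrow\quad\|\widehat x-x_0-\theta\|\le5\sqrt\varepsilon.\tag{4}
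$$

*Noise.* For $\kappa>0$, we use common random numbers. Let $Y(x,\xi):=f_\theta(x)+\xi(x)$, where $\xi$ is a centered Gaussian field with covariance $\varrho:=\exp(-\|x-x'\|^{2\kappa})$. This kernel is positive definite, being the characteristic function of an isotropic stable law. For $\kappa=0$, we use independent standard normal noise and put $\varrho:=0$. With $r:=\|x-x'\|>0$, both cases satisfy

$$
\tfrac12\min\{1,r^{2\kappa}\}\le1-\varrho\le r^{2\kappa}.\tag{5}
$$

The paired difference has variance $2(1-\varrho)$, so Assumption 2 holds.

The half-sum and half-difference of the two outputs are independent. Thus the pair is a known invertible affine image of two independent normal variables with unit variance and means $\beta_i=\langle\theta,w_i\rangle$, where

$$
w_1:=-\frac{\phi(x)+\phi(x')}{\sqrt{(1+\varrho)/2}},\qquad w_2:=-\frac{\phi(x)-\phi(x')}{\sqrt{(1-\varrho)/2}} .
$$

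Let $H$ be the projected set in (i). It is convex and contains $0$, so it contains $\phi(\mathcal X)$. Hence $w_1\in3(H-H)$. By (5), we have $w_2\in2s^{-\kappa}(H-H)$ if $r\ge s$, and $\|w_2\|\le2C_0s^{1-\kappa}$ if $r<s$. For every feasible query, it follows that

$$
w_1,w_2\in Z:=3s^{-\kappa}(H-H)+2C_0s^{1-\kappa}B_E.\tag{6}
$$

The set $Z$ is compact, convex, and symmetric. By (i), it is covered by $64^{2k}$ balls of radius $8C_0s^{1-\kappa}$. Also, $\|\phi\|\le1$ and (5) give $\|w_i\|\le4C_0$. Thus $|\beta_i|\le c^2=\mathcal O(\sqrt\varepsilon)$ for good $\theta$.

*A nearly band-limited sampler.* Let $\zeta_0,\zeta_1,\dots$ be the Hermite basis of $L^2(\mathbb R)$ for which $\zeta_0^2$ is the standard normal density. Translations have generator $G:=-d/dt$, and

$$
G\zeta_j=\tfrac12\big(\sqrt{j+1}\,\zeta_{j+1}-\sqrt j\,\zeta_{j-1}\big).
$$

Measuring $e^{\beta G}\zeta_0$ gives the law $\mathrm N(\beta,1)$.

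Let $\widetilde G$ be the compression of $G$ to the span of $\zeta_0,\dots,\zeta_3$, extended by zero. It is real and skew-adjoint, and $\|\widetilde G\|\le2$. Since $\widetilde G^j\zeta_0=G^j\zeta_0$ for $j\le3$, Taylor's formula gives $\|e^{\beta\widetilde G}\zeta_0-e^{\beta G}\zeta_0\|=\mathcal O(\beta^4)$.

Let $\mathcal U(\beta)$ be $e^{\beta\widetilde G}$ followed by the planar rotation that takes the first of these real unit vectors to the second. Then

$$
\mathcal U(\beta)\zeta_0=e^{\beta G}\zeta_0,\qquad\|\mathcal U(\beta)-e^{\beta\widetilde G}\|=\mathcal O(\beta^4).
$$

Our reversible sampler has initial state $\zeta_0\otimes\zeta_0$. It applies $\mathcal U(\beta_1)\otimes\mathcal U(\beta_2)$ and then the known affine change of variables, so it produces exactly the required law.

For the analysis, define a *surrogate* query for every $\theta\in E$ by using $e^{\beta_1\widetilde G}\otimes e^{\beta_2\widetilde G}$ instead. For good $\theta$, the true and surrogate queries differ by $\mathcal O(\varepsilon^2)$ in operator norm. The same holds for their inverse and controlled versions.

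*A band-limited prior.* Put $R:=5k/(\mathcal C_2\sqrt\varepsilon)$. Let $\alpha$ be the unitary Fourier transform of the normalized first Dirichlet eigenfunction of the ball $RB_E$. Draw $\theta$ from the rotation-invariant density $|\alpha|^2$.

By Plancherel's theorem, $\mathbb E\|\theta\|^2$ equals the first eigenvalue. Comparison with the inscribed cube bounds it by $\pi^2k^2/(4R^2)\le\mathcal C_2^2\varepsilon/10$. Markov's inequality and (ii) show that $\theta$ is good with probability at least $0.8$.

*From optimization to estimation.* Consider an algorithm that meets the target with at most $N$ expected queries on every instance. Stop it if it requests more than $T:=\lfloor10N\rfloor$ queries, and give it the surrogate queries. Let $\widehat\theta$ be $P_E(\widehat x-x_0)$ rounded to a fixed countable $\sqrt\varepsilon$-net of $E$.

We may assume that $T\varepsilon^2$ is below a small absolute constant, since otherwise the proposition holds. For good $\theta$, three losses are then each at most $0.1$: the probability that the original gap exceeds $10\varepsilon$, the probability of stopping, and the change in probability caused by the surrogate. By (4),

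$$
\mathbb P(\|\widehat\theta-\theta\|\le6\sqrt\varepsilon)\ge0.8\cdot0.7>1/2.\tag{7}
$$

*The uncertainty principle.* Defer all measurements, and let $\Psi(\theta)$ be the final unit vector. Write $h_Z$ for the support function of $Z$. Each surrogate query, including its inverse and controlled versions, extends to an entire function of $\theta$. By (6), its norm is at most $\exp(4h_Z(\operatorname{Im}\theta))$. Hence $F:=\alpha\Psi$ is entire, $\int_E\|F\|^2=1$, and

$$
\|F(\theta)\|\le C\exp\big(h_W(\operatorname{Im}\theta)\big),\qquad W:=4TZ+RB_E,
$$

for some finite $C$.

By the Paley–Wiener–Schwartz theorem (Hörmander 1990, Theorem 7.3.1), an entire scalar function with this bound is the Fourier transform of a distribution supported in $W$. For each coordinate of $F$, that distribution lies in $L^2$ by Plancherel's theorem.

Let $\Pi_y$ be the projection for the outcome $\widehat\theta=y$. Apply the Cauchy–Schwarz inequality to the Fourier integral of each coordinate, and sum over an orthonormal basis of the range of $\Pi_y$. This gives

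$$
\sup_{\theta\in E}\|\Pi_yF(\theta)\|^2\le\frac{\operatorname{vol}(W)}{(2\pi)^k}\int_E\|\Pi_yF\|^2 .
$$

We integrate over $\|\theta-y\|\le6\sqrt\varepsilon$ and sum over $y$. Using the covering of $Z$ and $\operatorname{vol}(B_E)\le(2\pi e/k)^{k/2}$, we obtain

$$
\mathbb P(\|\widehat\theta-\theta\|\le6\sqrt\varepsilon)\le\frac{\operatorname{vol}(6\sqrt\varepsilon B_E)\operatorname{vol}(W)}{(2\pi)^k}
\le\Big[6e\cdot64^2\Big(\frac{32C_0Ts^{1-\kappa}\sqrt\varepsilon}{k}+\frac5{\mathcal C_2}\Big)\Big]^k .
$$

By (7), the bracket exceeds $1/2$, while its second term contributes less than $1/4$. Thus $10N\ge T=\Omega(ks^{\kappa-1}\varepsilon^{-1/2})$. ∎

The next lemma extracts the required projection from the ellipsoid used by Algorithm 1.

**Lemma 2.** *Let $\kappa<1$, and let $K\subset\mathbb R^n$ be a convex body. There are a subspace $E$ of dimension $k\ge1$ and a radius $s_K>0$ such that $P_EK$ is covered by $2^k$ balls of radius $s_K$ and*

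$$
k\,s_K^{\kappa-1}=\Omega\big(\Phi(K)^{(1+\kappa)/2}/\log^2(2n)\big).
$$

**Theorem 2.** *Fix a polytope $\mathcal X$ and $\kappa\in[0,1]$. For all sufficiently small $\varepsilon$,*

$$
N^Q(\mathcal X,\varepsilon)=\Omega\Big(\frac{\Gamma_\kappa(\mathcal X)}{\log^2(2n)}\,\varepsilon^{-(3-\kappa)/4}\Big).
$$

*Moreover, there is an absolute constant $\mathcal C_4>0$ such that, for $d\ge2$ and $0<\varepsilon\le\mathcal C_4d^{-2}$,*

$$
N^Q(\mathcal S_d,\varepsilon)=\Omega\big(d^{(3-\kappa)/2}\varepsilon^{-(3-\kappa)/4}\big).
$$

*Proof of Theorem 2.* Let $c:=\mathcal C_3\varepsilon^{1/4}$.

*General polytopes.* Take a vertex $v$ attaining the maximum in (3). Fix a ball $z+rB\subseteq K_v$ with $r>0$, and set $x_0:=v+cz$. For small $\varepsilon$, we have $v+cK_v\subseteq\mathcal X$ and $cr\ge\mathcal C_2\sqrt\varepsilon$. Thus condition (ii) holds for every $E$.

Taking $E=\mathbb R^n$ and $s=c$ in Proposition 1 gives $\Omega(n\varepsilon^{-(3-\kappa)/4})$, because the term $\varepsilon^{-2}$ is inactive for small $\varepsilon$. This settles $\kappa=1$, where $\Gamma_1(\mathcal X)=2n$.

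For $\kappa<1$, note that $\mathcal X\cap(x_0+cB)\subseteq v+2cK_v$. Lemma 2 therefore gives condition (i) with $s=2cs_{K_v}$, which is at most $1$ for small $\varepsilon$. Proposition 1 now supplies the second term of $\Gamma_\kappa(\mathcal X)$.

*The simplex.* Let $E:=\mathbf 1^\perp$, so $k=d-1$. Let $\mathbf e_d$ be the last coordinate vector, and set $x_0:=(1-c)\mathbf e_d+c\mathbf 1/d$. A feasible $x$ within distance $c$ of $x_0$ has $x_d\ge1-2c$, and hence $\|x-\mathbf e_d\|_1\le4c$.

Rounding toward zero to multiples of $r/d$ covers the $\ell_1$ ball of radius $r$ by at most $2^d\binom{2d}{d}\le8^d$ Euclidean balls of radius $r/\sqrt d$. Since $8^d\le64^k$, condition (i) holds with $s=4c/\sqrt d$.

For (ii), a uniform $\theta$ on the sphere of radius $t$ in $E$ satisfies

$$
\mathbb E\theta_i^4=\frac{3t^4(k/d)^2}{k(k+2)}\le\frac{3t^4}{d^2}.
$$

Clip the coordinates of $\theta$ to $[-b,b]$, where $b:=c/(2d)$, and call the result $\theta'$. Then $\|P_E\theta'\|_\infty\le c/d$, so $x_0+P_E\theta'\in\mathcal S_d$. Since $|\theta_i-\theta_i'|\le\theta_i^2/b$,

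$$
\mathbb E\operatorname{dist}(x_0+\theta,\mathcal S_d)^2\le\mathbb E\|\theta-\theta'\|^2\le\frac{12dt^4}{c^2}\le\frac{12\,\mathcal C_2^4}{\mathcal C_3^2}\,(d\sqrt\varepsilon)\,\varepsilon .
$$

For small $\mathcal C_4$, this is at most $\varepsilon/10$, and $c,s\le1$. Markov's inequality gives (ii). Finally, $d^{(3-\kappa)/2}\varepsilon^{-(3-\kappa)/4}\le\varepsilon^{-2}$ in this range, so Proposition 1 proves the claim. ∎

**Corollary 1.** *For every polytope $\mathcal X$, every $\kappa\in[0,1]$, and all sufficiently small $\varepsilon$,*

$$
N^C(\mathcal X,\varepsilon)=\mathcal O\big(N^Q(\mathcal X,\varepsilon)^2\log^6(2m)\big).
$$

*For $0<\varepsilon\le\mathcal C_4d^{-2}$, we have $N^C(\mathcal S_d,\varepsilon)=\mathcal O\big(d^{-(1-\kappa)/2}N^Q(\mathcal S_d,\varepsilon)^2\big)$.*

*Proof of Corollary 1.* The first claim follows from Theorems 1 and 2 and $n<m$. The second follows from Theorem 2 and the classical bound in (1), which is part of Theorem 1 of Cao et al. (2026). ∎

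For example, take $\kappa=0$ and $\varepsilon=\mathcal C_4d^{-2}$ on the simplex. The quantum complexity is $\Theta(d^3)$, while $\mathcal O(d^{11/2})$ classical queries suffice. The speedup is then at most a power $11/6$. This is consistent with the fixed-dimension results of Cao et al., and it shows that their quadratic relation does not extend to dimension and accuracy jointly.

## 5. Examples

We now verify the remaining rows of Table 1. In each, $m=\mathcal O(d)$. If every $K_v$ contains a ball of radius $r$, then (3) gives

$$
n\le\Gamma_\kappa(\mathcal X)\le n+n^{(1+\kappa)/2}r^{\kappa-1}.\tag{8}
$$

Conversely, suppose that $z+AB\subseteq K_v$ and that $\langle a,\cdot\rangle\ge0$ on $K_v$. Then

$$
\|Aa\|\le\langle a,z\rangle.\tag{9}
$$

*Boxes.* Each $K_v$ of $[0,1]^d$ contains a ball of radius $1/(2\sqrt d)$. Thus $\Gamma_\kappa=\Theta(d)$.

*Doubly stochastic matrices.* Consider $q\times q$ matrices with $q\ge2$, so $d=q^2$ and $n=(q-1)^2$. By symmetry, it suffices to treat $v=I$. The cone $K_v$ contains the ball of radius $q^{-3/2}/2$ about $(\mathbf 1\mathbf 1^\top/q-I)/(2\sqrt q)$.

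On $K_v$, diagonal entries are nonpositive and all other entries are nonnegative. Summing (9) over the entries gives $\operatorname{tr}A\le\sum_{i,j}|z_{ij}|=-2\operatorname{tr}z\le2\sqrt q$. By Jensen's inequality, $\operatorname{tr}A^{-p}\ge n(2\sqrt q/n)^{-p}$. Together with (8), this gives $\Gamma_\kappa=\Theta(d^{(5-\kappa)/4})$.

*Schedules.* The set $\{0\le x_1\le\dots\le x_d\le1\}$ has diameter $\sqrt d$ and contains a ball of radius $1/(\sqrt2(d+1))$. Shrinking it toward a vertex shows that each $K_v$ contains a ball of radius $\Omega(d^{-3/2})$.

At $v=0$, let $\Delta_j:=z_j-z_{j-1}$, with $z_0:=0$. Then $\sum_j(d-j+1)\Delta_j=\sum_jz_j\le\sqrt d$. The differencing matrix has determinant one. Hadamard's inequality, (9), and the arithmetic–geometric mean inequality therefore give

$$
\det A\le\prod_j\Delta_j\le\frac{d^{-d/2}}{d!}\le(e\,d^{-3/2})^d .
$$

Since $\operatorname{tr}A^{-p}\ge d(\det A)^{-p/d}$, we obtain $\Gamma_\kappa=\Theta(d^{2-\kappa})$.

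*Dependence on the number of facets.* The unit $\ell_1$ ball has $m=2^d$. Each of its cones $K_v$ contains a ball of radius $1/(2\sqrt d)$, so $\Gamma_\kappa=\Theta(d)$. But $K_v$ also lies in the $\ell_1$ ball of radius $2$, which is covered by $8^d$ balls of radius $2/\sqrt d$.

Using this covering in place of Lemma 2, the proof of Theorem 2 gives $N^Q=\Omega(d^{(3-\kappa)/2}\varepsilon^{-(3-\kappa)/4})$ for small $\varepsilon$. Thus the exponent $(1-\kappa)/2$ of $\log(2m)$ in Theorem 1 cannot be lowered.

## 6. Conclusions

At high accuracy, the quantum cost of feasible simulation optimization on a polytope is governed by its narrowest corner, measured by a design criterion that depends on the coupling order. The same ellipsoid gives both the algorithm and the lower bound. With independent noise, standard feasible sets have coefficients ranging from $d$ to $d^2$, up to logarithms. These differences disappear at $\kappa=1$, so coupling reduces the cost of narrow corners as well as the accuracy exponent.

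The results count queries in an ideal model, in the worst case over reversible samplers. We give an explicit accuracy threshold only for the simplex. The general bounds can differ by a power of the dimension when there are exponentially many facets. Moderate accuracies and curved feasible sets remain to be characterized.

## Appendix A. Proofs of Auxiliary Results

*Proof of Lemma 1.* Let $g:=V^\top\nabla f(y)$ and $\mathcal R(u):=\mu(u)-\langle g,u\rangle$. The function $\mathcal R$ is odd on the symmetric convex set $U$. The Lipschitz Hessian gives

$$
\|\nabla\mathcal R(u)\|\le\tfrac12\|\nabla f(y+hVu)+\nabla f(y-hVu)-2\nabla f(y)\|\le b:=kh^2/2 .
$$

Extend $\mathcal R$ to a $b$-Lipschitz function on $\mathbb R^k$ and take its odd part. By Assumption 2, the sampled quotient with mean $\mu(u)$ has standard deviation at most $2\Lambda/\sqrt k$. No query is needed when $Vu=0$.

Put $\bar\tau:=\tau+4b$. For any $\tau'\ge\bar\tau$, we first construct an estimate that lies within $\tau'$ of $g$ with probability at least $3/4$.

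*Quantum estimate.* Set $q:=8\sqrt k/\tau'$, and consider the state $\psi(u)e^{iq(\langle g,u\rangle+\mathcal R(u))}$. Let $\omega$ be the outcome of measuring it in the Fourier basis. The function $\psi$ is real and vanishes on the boundary of the cube, so Plancherel's theorem gives

$$
\mathbb E\|\omega/q-g\|^2=q^{-2}\int\|\nabla\psi\|^2+\int\psi^2\|\nabla\mathcal R\|^2\le\frac{\pi^2k}{4q^2}+b^2\le\frac{\tau'^2}{9}.
$$

To approximate this state, prepare $\psi$. Controlled on $u\in U$, run quantum mean estimation for $\mu(u)$ with error $1/(100q)$ and failure probability $10^{-4}$, deferring its measurements. A median of a constant number of runs achieves this with $\mathcal O(1+\Lambda/\tau')$ queries. Multiply by $e^{iq\widehat\mu}$ and undo the estimation.

For each $u\in U$, the workspace is then within $0.01+0.02$ of $e^{iq\mu(u)}$ times its initial state. The complement of $U$ contributes at most $0.02$ in norm. The total distance from the desired state is at most $0.05$, so $\omega/q$ fails with probability at most $1/9+0.1<1/4$.

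*Classical estimate.* Let $u_1,\dots,u_k$ be a uniformly random orthonormal basis multiplied by $\sqrt k$. If some $u_j\notin U$, which has probability at most $10^{-4}$, return $0$. Otherwise, let $\widehat\mu_j$ average $\lceil64\Lambda^2/(k\tau'^2)\rceil$ quotients at $u_j$, and return $k^{-1}\sum_j\widehat\mu_ju_j$.

The squared error equals $k^{-1}\sum_j(\widehat\mu_j-\langle g,u_j\rangle)^2$. Since $\mathcal R$ is odd, the Poincaré inequality on the sphere gives $\mathbb E\mathcal R(u_j)^2\le2b^2$ for $k\ge2$. For $k=1$, this follows from $\mathcal R(0)=0$. The expected squared error on the event that all $u_j\in U$ is therefore at most $2b^2+\tau'^2/16\le3\tau'^2/16$. The failure probability is below $1/4$, and the cost is $\mathcal O(k+\Lambda^2/\tau'^2)$.

*Mean squared error.* We use a vector version of the nested projections in Lemma 1 of Cao et al. Following Nemirovski and Yudin (1983), define the *median* of several vectors as the one at the center of the smallest ball, centered at one of them, that contains more than half of them. If more than half lie within $\delta$ of $g$, then the median lies within $3\delta$ of $g$.

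One query at each coordinate unit vector gives a crude estimate with mean squared error at most $S^2:=4\Lambda^2+\bar\tau^2$. Let $J:=\lceil\log_2(S^2/\bar\tau^2)\rceil$, and let $g^{(J)}$ be the median of five independent crude estimates. Then $\mathbb P(\|g^{(J)}-g\|>3\delta)\le10(S/\delta)^6$, so $\mathbb E\|g^{(J)}-g\|^4=\mathcal O(S^4)$.

Put $\delta_j:=3\cdot2^j\bar\tau$. For $0\le j<J$, let $g^{(j)}$ be the median of $\mathcal O(j+1)$ independent estimates with $\tau'=2^j\bar\tau$. Say that level $j\le J$ *fails* if $\|g^{(j)}-g\|>\delta_j$. By Hoeffding's inequality, we can make each level $j<J$ fail with probability at most $8^{-j}$.

Set $\widetilde g^{(J)}:=g^{(J)}$. For $j=J-1,\dots,0$, let $\widetilde g^{(j)}$ be the projection of $g^{(j)}$ onto the ball of radius $\delta_{j+1}$ about $\widetilde g^{(j+1)}$. Return $\widetilde g^{(0)}$.

We always have $\|\widetilde g^{(0)}-\widetilde g^{(j)}\|\le2\delta_j$. If none of the levels $j,\dots,J$ fails, induction gives $\|\widetilde g^{(j)}-g\|\le\delta_j$. The final error is therefore at most:

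- $\delta_0$, if no level fails;
- $3\delta_{j+1}$, if the highest failing level is $j<J$;
- $3\|g^{(J)}-g\|$, if level $J$ fails.

Consequently,

$$
\mathbb E\|\widetilde g^{(0)}-g\|^2\le\delta_0^2+9\sum_{j<J}8^{-j}\delta_{j+1}^2+\mathcal O(S^4/\delta_J^2)=\mathcal O(\bar\tau^2).
$$

Summing over levels gives $\mathcal O(k+J^2+\Lambda/\tau)$ quantum queries or $\mathcal O(kJ^2+\Lambda^2/\tau^2)$ classical queries. Since $J=\mathcal O(\log(2+\Lambda/\tau))$, both claims follow. ∎

*Proof of Lemma 2.* Since $p>0$, the criterion diverges as the ellipsoid degenerates, so an optimal ellipsoid $z+AB$ exists. Choose coordinates with $A=\operatorname{diag}(r_1,\dots,r_n)$ and $r_1\le\dots\le r_n$. Put $D:=A^{-p}$ and $\Phi:=\operatorname{tr}D$.

The body $K':=A^{-1}(K-z)$ contains $B$. Let $\Sigma$ be the compact set of unit vectors $u$ with $h_{K'}(u)=1$. It is nonempty, since otherwise the ellipsoid could be dilated.

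*Contact points.* We claim that there are $u_1,\dots,u_M\in\Sigma$, with $M\le3n^2$, and probabilities $\alpha_i$ such that

$$
\sum_i\alpha_iu_iu_i^\top=D/\Phi,\qquad\sum_i\alpha_iu_i=0.\tag{10}
$$

By Carathéodory's theorem, it suffices to show that $(D/\Phi,0)$ lies in the convex hull of $\{(uu^\top,u):u\in\Sigma\}$. Suppose not, and separate it strictly by a symmetric matrix $S$ and a vector $b$. All the matrices being separated have trace one. After adding a multiple of $I$ to $S$, we may thus assume that

$$
\operatorname{tr}(SD)>0>u^\top Su+\langle b,u\rangle\qquad\text{for all }u\in\Sigma .
$$

The ellipsoid $tb+(I+tS)B$ has support function $1+t(u^\top Su+\langle b,u\rangle)+o(t)$, uniformly on the unit sphere. For small $t>0$, this is below $1$ on a neighborhood of $\Sigma$. Outside that neighborhood, $h_{K'}$ exceeds $1$ by a fixed margin. Hence the ellipsoid lies in $K'$.

Its image in $K$ has criterion

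$$
\operatorname{tr}\big[(A(I+tS)^2A)^{-p/2}\big]=\Phi-tp\operatorname{tr}(SD)+o(t)<\Phi .
$$

This contradicts optimality and proves (10).

*A small projection.* Let $y\in K'$. Then $\langle u_i,y\rangle\le1$ and $\sum_i\alpha_i\langle u_i,y\rangle=0$, so $\sum_i\alpha_i|\langle u_i,y\rangle|\le2$. By (10),

$$
Ay=\Phi\sum_i\alpha_i\langle u_i,y\rangle A^{1+p}u_i .
$$

Thus $K-z$ lies in the convex hull of the vectors $\pm2\Phi A^{1+p}u_i$.

Choose $k$ to maximize $kr_k^{-p}$. Then $r_j^{-p}\le kr_k^{-p}/j$ for every $j$, and summation gives

$$
\Phi\le(1+\log n)\,kr_k^{-p}.\tag{11}
$$

Let $E$ be spanned by the first $k$ axes. The set $P_E(K-z)$ lies in the convex hull of $2M$ vectors of norm at most

$$
R_0:=2\Phi r_k^{1+p}\le2(1+\log n)\,kr_k .
$$

*The covering.* Each point of this hull is the mean of a random choice among the $2M$ vectors. The average of $q$ independent choices has mean squared distance at most $R_0^2/q$ from that point. Hence $(2M)^q$ balls of radius $R_0/\sqrt q$ cover the hull.

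Take $q:=\lfloor k/\log_2(2M)\rfloor$, or use one ball of radius $R_0$ if $q=0$. In either case, the hull is covered by $2^k$ balls of radius

$$
s_K:=R_0\sqrt{2\log_2(2M)/k}=\mathcal O\big(\sqrt k\,r_k\log^{3/2}(2n)\big).
$$

Since $p(1+\kappa)/2=1-\kappa$, inequality (11) gives

$$
k\,s_K^{\kappa-1}=\Omega\Big(\frac{(kr_k^{-p})^{(1+\kappa)/2}}{\log^{3(1-\kappa)/2}(2n)}\Big)=\Omega\Big(\frac{\Phi^{(1+\kappa)/2}}{\log^{2-\kappa}(2n)}\Big),
$$

which implies the claim. ∎
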